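# Limits of Algorithms and Formulations for Capacitated Lot Sizing with Few Products and Common Unit Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the lot size problem in which $I$ products, each with its own setups, share a constant capacity over $T$ periods. With product-dependent unit costs, the problem is known to be NP-hard even for two products. We show that when the unit costs are common to all products, it can be solved in $T^{O(I^2)}$ arithmetic operations, and hence in polynomial time for every fixed number of products. Our main result is that the quadratic exponent is necessary. Unless the Exponential Time Hypothesis fails, no algorithm runs in time $f(I)L^{o(I^2)}$ on inputs of length $L$, even if all setup costs are equal. We also show, with no complexity assumption, that a linear programming formulation that is exact for all setup costs needs $T^{\Omega(I^2)}$ inequalities in the worst case, provided that $I\ge10$ and $T$ exceeds a fixed power of $I$. For common holding costs and fixed $I$, exact formulations of polynomial size exist.

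## 1. Introduction and Motivation

A facility that makes only a handful of products can still be hard to schedule over a long horizon. Leung, Magnanti and Vachani (1987) designed a cutting plane method for this situation. They derived facets of the single item problem with constant capacity and applied them to problems with one, two and four products. The facets removed most of the integrality gap, and branch and bound handled the rest. They also found that adding inequalities a priori was often as effective as generating cuts. This paper asks how far such an approach can be taken: what does it cost, in time or in formulation size, to remove the whole gap when there are few products?

The question may appear to be settled, since Bitran and Yanasse (1982) proved NP-hardness for two products. That result, however, allows the products to have different unit costs. In the randomly generated problems of Leung, Magnanti and Vachani, all products have the same holding cost and the same setup cost. To our knowledge, the complexity of this model has been unknown for every fixed number of products greater than one.

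We prove the following results for $I$ products, $T$ periods and constant capacity $C$.

1. Under the Exponential Time Hypothesis, the problem cannot be solved in time $f(I)L^{o(I^2)}$, where $L$ is the input length. This holds even with equal setup costs and equal holding costs (Theorem 4.2).
2. With common unit costs and arbitrary setup costs, it can be solved in $T^{O(I^2)}$ operations (Theorem 5.1). Under the same hypothesis, the best possible exponent is therefore $\Theta(I^2)$.
3. With common holding costs, there is an exact a priori formulation of polynomial size for each fixed $I$. In the worst case, for $I\ge10$ and $T$ above a fixed power of $I$, every such formulation has $T^{\Omega(I^2)}$ inequalities, whatever cuts and additional variables it uses (Section 6).

One might expect an exponent linear in $I$, because only $I$ inventory levels pass from one period to the next. Our construction shows that each level can record order $I$ independent earlier choices, and that later demands can test all of them.

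Section 2 reviews related work and Section 3 states the model. Section 4 contains the lower bound, Section 5 the algorithm, and Section 6 the results on formulations.

## 2. Previous Contributions

### Lot Size Problem

Florian and Klein (1971) solved the single item problem with constant capacity in $O(T^4)$ time, and van Hoesel and Wagelmans (1996) reduced this bound to $O(T^3)$. Mehiri, Absi and Suzanne (2026) recover the cubic bound within a general framework based on small grids of candidate values. Pochet and Wolsey (1993) generalized the inequalities of Leung, Magnanti and Vachani and gave an exact formulation of size $O(T^3)$.

For several products, Bitran and Yanasse (1982) established the hardness result mentioned above. Chen and Thizy (1990) proved strong NP-hardness when the number of products is part of the input. Polynomial cases are known when the products share a *joint* setup (Anily, Tzur and Wolsey, 2009). In that model, dividing a period among products is free. In ours it requires further setups, and this is the source of the difficulty.

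### Lower Bounds for Algorithms and Formulations

Dey and Shah (2022) proved an exponential lower bound on branch and bound trees for single item lot sizing. Our bounds apply instead to all algorithms and to all linear formulations. They rest on two published results. The Exponential Time Hypothesis (ETH) asserts that 3-SAT has no algorithm subexponential in the number of variables (Impagliazzo and Paturi, 2001).

**Fact 2.1** (Chen, Huang, Kanj and Xia, 2006). Unless ETH fails, no algorithm decides whether an $n$-vertex graph has a clique of size $q$ in time $f(q)n^{o(q)}$, for any computable $f$.

**Fact 2.2** (Kaibel and Weltge, 2015, sharpening Fiorini et al., 2015). If the correlation polytope $\mathrm{COR}(\nu)=\mathrm{conv}\{bb^\top : b\in\{0,1\}^\nu\}$ is an affine image of a polyhedron, then every description of that polyhedron has at least $1.5^\nu$ inequalities.

We also borrow three general ideas. Packing several choices into the digits of one number is standard in reductions to subset sum. Keeping only a representative family of partial solutions goes back to Monien (1985); see also Bodlaender et al. (2015). Summarizing part of a network by its terminal cut values appears in Hagerup et al. (1998).

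## 3. Problem Description

Let $d_{it}\ge0$ be the demand for product $i$ in period $t$. Let $x_{it}$, $z_{it}$ and $y_{it}$ denote its production, ending stock and setup. All data are rational and $T\ge2$.

**MLSP**

$$\text{Minimize}\quad \sum_{i,t}\,(p_{it}x_{it}+s_{it}y_{it}) \tag{3.1}$$

$$\text{subject to}\quad z_{i,t-1}+x_{it}-z_{it}=d_{it}\qquad\forall i,t \tag{3.2}$$

$$\sum_i x_{it}\le C\qquad\forall t \tag{3.3}$$

$$0\le x_{it}\le Cy_{it},\quad z_{it}\ge0,\quad z_{i0}=z_{iT}=0,\quad y_{it}\in\{0,1\}\qquad\forall i,t. \tag{3.4}$$

This is the multiple item model of Leung, Magnanti and Vachani, with the stocks written explicitly. Holding costs are absorbed into the unit costs $p_{it}$. We call a feasible solution a *plan* and the matrix $y$ its *pattern*.

The instance has *common unit costs* if $p_{it}=p_t+c_i$. Since the total production of each product is fixed, we may then take $c_i=0$. The numbers $p_t$ may vary arbitrarily with $t$.

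A special case is that of *common holding costs*. Here each product has a constant production cost, and a unit of any product held at the end of period $t$ costs $h_t\ge0$. Up to a constant, the objective is then

$$\sum_{i,t}s_{it}y_{it}+\sum_t h_tu_t,\qquad\text{where } u_t=\sum_i z_{it}. \tag{3.5}$$

For integer demands and capacity, dynamic programming over integer stock vectors solves MLSP in $(TC)^{O(I)}$ operations. This bound is not polynomial in the input length, even for fixed $I$.

## 4. A Lower Bound for the Multiple Item Problem

The construction has two stages. We first show that demands can force the stocks to execute a simple program. We then write a program that stores order $I^2$ variables in $I$ registers.

### Programs and Production Plans

A *program* acts on real registers $\xi_1,\dots,\xi_I$, with $I\ge 2$, all initially zero. It is a sequence of instructions of two kinds.

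- An *exchange* of two specified registers replaces their contents by any two numbers with the same sum.
- A *test* specifies a set $S$ of one, two or three registers and integer thresholds $a_i$ for $i\in S$. It is passed if $\xi_i\ge a_i$ for at least one $i\in S$.

A *run* is a choice of outcomes for the exchanges that passes every test and ends with all registers zero.

Let $M$ be a positive integer that bounds the absolute values of all thresholds, and put $C=4IM$. We create one product per register and concatenate the following groups of periods: the opening, one group per instruction, and the closing. Demands not listed are zero.

| Group | Periods | Demands |
|---|---|---|
| Opening | $I$ | $C-M$ for product $i$ in the $i$th period |
| Exchange of $i$ and $j$ | $1$ | $C/2$ for each of $i$ and $j$ |
| Test on $S$ | $2\lvert S\rvert$ | for each $i\in S$, $C+M+a_i$ in the next-to-last period and $C-M-a_i$ in the last |
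| Closing | $I$ | $C+M$ for product $i$ in the $i$th period |

Between groups, a stock of $M+\xi_i$ represents the content $\xi_i$.

As an illustration, take $I=2$, $M=5$ and $C=40$. The test "$\xi_1\ge2$ or $\xi_2\ge-1$" gives the products the demands $(0,0,47,33)$ and $(0,0,44,36)$. From stocks $(8,2)$, making full lots of products $2,2,1,1$ meets demand and restores the stocks. From stocks $(6.5,3.5)$, no order of four full lots meets demand.

Let $K$ be $T$ plus the number of exchanges.

**Lemma 4.1.**

(a) Every plan produces $C$ units in each period and has at least $K$ setups.

(b) In a plan with exactly $K$ setups, the stocks between groups represent a run. Moreover, the product $i$ made in the last period of a test belongs to $S$ and satisfies $\xi_i\ge a_i$.

(c) Every run whose contents stay in $[-M,M]$ is represented by a plan with $K$ setups.

**Proof.** (a) Total demand is $TC$, so every period produces $C$ units and needs a setup. It follows that the total stock between groups is $IM$. Since $IM<C/2$, an exchange period needs setups for both of its products.

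(b) With exactly $K$ setups, an exchange period makes only its two products, and every other period makes $C$ units of one product.

In the $i$th opening period, demand exceeds the total entering stock, so product $i$ is made. Thus the opening ends with $\xi=0$. An exchange period preserves the sum of its two stocks and leaves the others unchanged.

In a test, each $i\in S$ has total demand $2C$ and enters with stock at most $IM<C$. It therefore needs at least two of the $2|S|$ periods. Each gets exactly two, so all stocks are restored. The product $i$ made last has received only $C$ units by the end of the next-to-last period. Its stock at that time is $\xi_i-a_i$, which must be nonnegative.

The $i$th closing period must make product $i$, again because its demand exceeds the total entering stock. The final stock of product $i$ is then $\xi_i$, so $\xi_i=0$.

(c) Use the full lots just described. In each test, make last a product whose inequality holds. Every other $i\in S$ has stock $C+\xi_i-a_i\ge0$ at the end of the next-to-last period. In an exchange that changes $\xi$ to $\xi'$, make $C/2+\xi'_i-\xi_i\ge C/2-2M\ge0$ units of each of its two products $i$. All stocks are then nonnegative. ■

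Tests impose only lower bounds. The following device will give us equations. Let $B=\{b_1<\dots<b_q\}$ be a nonempty set of integers. To *link* an ordered pair of registers $(\xi,\eta)$ by $B$ is to apply the $q+1$ tests

$$\xi\ge b_1;\qquad \xi\ge b_{j+1}\ \text{ or }\ \eta\ge-b_j\quad(1\le j<q);\qquad \eta\ge-b_q. \tag{4.1}$$

**Lemma 4.2.** If $(\xi,\eta)$ passes (4.1), then $\xi+\eta\ge0$, with equality only if $(\xi,\eta)=(b,-b)$ for some $b\in B$. Every such pair $(b,-b)$ passes (4.1).

**Proof.** Let $j$ be the largest index with $\xi\ge b_j$. Then (4.1) gives $\eta\ge-b_j$, which proves the first claim. The pair $(b_i,-b_i)$ satisfies both single-register tests. It satisfies the first alternative of test $j$ when $j<i$, and the second when $j\ge i$. ■

### Storing Quadratically Many Variables

Fix $g\ge1$. A *line* consists of $4g$ registers. A *sweep* of the line performs the exchanges $(1,2),(2,3),\dots,(4g-1,4g)$ in this order. We perform sweeps $r=1,\dots,N+1$, but let them overlap in time.

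Specifically, divide the program into *steps* $1,\dots,2N+4g+2$. The exchange $(k,k+1)$ of sweep $r$ takes place in step $2r+k$. The exchanges within a step involve disjoint registers, and they precede any tests in that step. No other exchanges touch the line. For $1\le k\le4g$, define

$$w_{rk}=\text{the content of register }k\text{ during the tests of step }2r+k .$$

**Lemma 4.3.** For any outcomes of the exchanges, $\sum_k w_{rk}=0$ for every $r$. Conversely, let $w_1,\dots,w_N$ be any vectors with zero sum, and let $w_0=w_{N+1}=0$. Then some choice of outcomes realizes these vectors, ends with the line at zero, and keeps all contents within $2\max_r\|w_r\|_1$ in absolute value.

**Proof.** If $r<r'$ and $|k-k'|\le1$, then $2r+k<2r'+k'$. Hence two exchanges that share a register occur in the same order as they would if the sweeps were performed one after another. The two schedules therefore have the same possible inputs and outputs for their exchanges.

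Among the exchanges touching register $k$, those completed by step $2r+k$ are exactly those of sweeps $1,\dots,r$. Thus $w_r$ is the content of the line after sweep $r$ in the sequential schedule. Exchanges preserve the sum, which proves the first claim.

For the converse, let exchange $(k,k+1)$ of sweep $r$ leave $w_{rk}$ in register $k$. Register $k+1$ then receives

$$\sum_{j\le k+1}w_{r-1,j}-\sum_{j\le k}w_{rj}.$$

This number obeys the stated bound, and for $k=4g-1$ it equals $w_{r,4g}$. ■

Order $g$ sweeps are in progress at once, and each enforces one equation among $4g$ numbers. We will write $2g$ digits during the first half of a sweep. During its second half we will read them back and copy them into a later sweep.

A *constraint system* has variables with values in $\{0,\dots,n-1\}$. Each constraint $\ell$ requires an ordered pair of distinct variables to lie in a given nonempty relation $R_\ell$.

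**Theorem 4.1.** Let $g\ge1$, $n\ge2$ and $\kappa=2g^2$. From a constraint system with $\kappa$ variables and $m\ge1$ constraints, one can construct, in time polynomial in $\kappa$, $m$ and $n$, an integer $K$ and integer demands for MLSP with

$$I=8g+2,\qquad T=O(m\kappa n^2),\qquad C=16\,I\,n^{2g},$$

such that every plan uses all capacity and has at least $K$ setups. A plan with exactly $K$ setups exists if and only if the system is satisfiable.

**Proof.** We describe a program and apply Lemma 4.1 with $M=4n^{2g}$. We then show that satisfiability is necessary for a run to exist, and sufficient for a run within $[-M,M]$.

Name the variables $X_{ck}$, with $1\le c\le g$ and $1\le k\le2g$. Use two lines, marked $+$ and $-$, and two further registers $Z^+$ and $Z^-$. Both lines follow the schedule above with $N=2mg$. Write $w^+_{rk}$ and $w^-_{rk}$ for their entries.

For each $k=1,\dots,2g$, link the following pairs by the set $B_k=\{\alpha n^{k-1}:\alpha=0,\dots,n-1\}$:

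$$(w^+_{rk},\,w^-_{rk}),\qquad 1\le r\le g; \tag{4.2}$$

$$(w^+_{r+g,k},\,w^+_{r,2g+k})\ \text{ and }\ (w^-_{r,2g+k},\,w^-_{r+g,k}),\qquad 1\le r\le N-g; \tag{4.3}$$

$$(w^-_{r,2g+k},\,w^+_{r,2g+k}),\qquad N-g<r\le N. \tag{4.4}$$

The two entries of each pair lie in different registers during the same step, and we place the tests in that step. For (4.3), this follows from $2(r+g)+k=2r+(2g+k)$. Every entry $w^\pm_{rk}$ with $1\le r\le N$ and $1\le k\le4g$ belongs to exactly one pair.

Constraint $\ell\in\{1,\dots,m\}$ is checked during steps $4g(\ell-1)+1,\dots,4g\ell$. In the first of these steps, exchange $Z^+$ and $Z^-$, and link $(Z^+,Z^-)$ by

$$\{n\alpha+\beta:(\alpha,\beta)\in R_\ell\}. \tag{4.5}$$

Let $X_{ck}$ be either variable of the constraint, and put $r=c+2g(\ell-1)\le N$. Since $3\le2c+k\le4g$, step $2r+k$ is one of the later steps reserved for constraint $\ell$. In that step, for each $(\alpha,\beta)\in R_\ell$ and each sign $\sigma$, apply the test

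$$Z^+\ge b+1\quad\text{or}\quad Z^-\ge1-b\quad\text{or}\quad w^\sigma_{rk}\ge\sigma\gamma n^{k-1}. \tag{4.6}$$

Here $b=n\alpha+\beta$, and $\gamma$ equals $\alpha$ for the first variable of the constraint and $\beta$ for the second. The program ends with one more exchange of $Z^+$ and $Z^-$.

There are $O(m\kappa)$ exchanges, $O(m\kappa n)$ tests from (4.2)–(4.4), and $O(mn^2)$ other tests. Each instruction takes at most six periods, so $T=O(m\kappa n^2)$. All thresholds lie in $[-M,M]$.

*Necessity*

Suppose that a plan has $K$ setups, and consider the run given by Lemma 4.1(b). By Lemma 4.2, each pair in (4.2)–(4.4) has a nonnegative sum. These pairs partition the entries of the first $N$ sweeps, whose total is zero by Lemma 4.3. Hence every pair has sum zero, and so equals $(b,-b)$ for some $b\in B_k$.

It follows that, for each $r\le N$ and each sign $\sigma$, there are digits $\alpha_k,\beta_k\in\{0,\dots,n-1\}$ with

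$$w^\sigma_{rk}=\sigma\alpha_kn^{k-1},\qquad w^\sigma_{r,2g+k}=-\sigma\beta_kn^{k-1}\qquad(1\le k\le 2g).$$

Lemma 4.3 gives $\sum_k\alpha_kn^{k-1}=\sum_k\beta_kn^{k-1}$. Expansions in base $n$ are unique, so $\alpha_k=\beta_k$ for all $k$.

Now (4.3) gives $w^\sigma_{r+g,k}=w^\sigma_{rk}$ for $r\le N-g$, and (4.2) shows that both lines carry the same digits. Thus there is an assignment $X$ such that

$$w^\sigma_{rk}=-w^\sigma_{r,2g+k}=\sigma X_{ck}\,n^{k-1}\qquad\text{whenever } 1\le r\le N,\ r\equiv c \pmod g. \tag{4.7}$$

The registers $Z^+$ and $Z^-$ exchange only with each other, so their sum is always zero. By Lemma 4.2, while constraint $\ell$ is checked they hold $(b,-b)$, where $b=n\alpha+\beta$ for some $(\alpha,\beta)\in R_\ell$. For this $b$, the first two alternatives of (4.6) fail. The tests for the two signs then give $X_{ck}\ge\gamma$ and $X_{ck}\le\gamma$. Hence the variables of the constraint have the values $(\alpha,\beta)$, and $X$ satisfies the system.

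*Sufficiency*

Given a satisfying assignment $X$, define the vectors $w^\pm_r$ by (4.7). They have zero sum and $\ell_1$-norm less than $2n^{2g}$, so Lemma 4.3 realizes them within $[-M,M]$.

For a constraint whose variables have the values $(\alpha,\beta)$, set $Z^+=-Z^-=n\alpha+\beta$. Reset both registers to zero in the last exchange. All links are passed by Lemma 4.2. A test (4.6) is passed through its third alternative if $b=Z^+$, and through one of the first two otherwise. Lemma 4.1(c) now gives a plan with $K$ setups. ■

**Remark 4.1.** The proof associates a satisfying assignment with every plan that has $K$ setups, and every satisfying assignment arises in this way. During the link (4.5), $Z^+$ equals $n\alpha+\beta$, where $(\alpha,\beta)$ are the assigned values of the two variables.

**Theorem 4.2.** Assume ETH, and let $f$ be any computable function. No algorithm solves MLSP with integer data in time $f(I)L^{o(I^2)}$, where $L$ is the input length, or in time $f(I)(TC)^{o(I)}$. This holds even if all setup costs equal one fixed positive constant, all holding costs equal one fixed nonnegative constant, and production costs are zero.

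**Proof.** Take $q\ge2$ and a simple graph with $n$ vertices and at least one edge. Let $g=\lceil\sqrt{q/2}\,\rceil$, so that $\kappa\ge q$. Require every two of the first $q$ variables to be adjacent vertices. This system is satisfiable exactly when the graph has a clique of size $q$.

Apply Theorem 4.1. All plans use all capacity, so they have the same total holding cost. An optimal plan therefore has as few setups as possible, and solving MLSP decides the clique problem.

We have $I^2=\Theta(q)$, $L\le q^{O(1)}n^3$ and $TC\le q^{O(1)}n^{2g+2}$. Either of the stated running times is thus of the form $f'(q)n^{o(q)}$, contrary to Fact 2.1. ■

## 5. A Matching Algorithm

We now assume common unit costs $p_t$ and allow arbitrary setup costs. Let $E$ be the set of all numbers

$$kC-\sum_{i=1}^I\sum_{\tau\in J_i}d_{i\tau},$$

where $k\in\{0,\dots,T\}$ and each $J_i$ is an interval of periods, possibly empty. Define

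$$V=\{Ae:\ A\in\{0,1,-1\}^{I\times I},\ e\in E^I\}.$$

Both $E$ and $V$ contain zero. There are at most $T^2$ intervals, so

$$|V|\le3^{I^2}(T+1)^I\,T^{2I^2}=T^{O(I^2)}. \tag{5.1}$$

**Lemma 5.1.** For every feasible pattern $y$ and every period $t$, some cheapest plan with pattern $y$ satisfies $(z_{1t},\dots,z_{It})\in V$.

**Proof.** The case $t=T$ is immediate, so let $t<T$. With $y$ fixed, we have a linear program over a polytope. Delete the variables $x_{i\tau}$ with $y_{i\tau}=0$. The remaining constraints are (3.2), (3.3) and nonnegativity. Replace the objective by

$$\sum_{i,\tau}p'_\tau x_{i\tau}+\sum_i\varepsilon_iz_{it}.$$

Choose $(p',\varepsilon)$ so close to $(p,0)$ that every optimal vertex for the new objective is optimal for the old one. Choose it also so that the numbers $p'_1,\dots,p'_T,\varepsilon_1,\dots,\varepsilon_I$ satisfy no nontrivial linear relation with coefficients in $\{0,1,-1\}$.

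Take an optimal vertex $(x,z)$, and optimal dual variables $\pi_{i\tau}$ for (3.2) and $\mu_\tau\ge0$ for (3.3). Dual feasibility and complementary slackness give the following conditions.

(i) If $x_{i\tau}>0$, then $\pi_{i\tau}=p'_\tau+\mu_\tau$. If period $\tau$ produces less than $C$, then $\mu_\tau=0$.

(ii) For $\tau\ne t$ with $\tau<T$, we have $\pi_{i,\tau+1}\le\pi_{i\tau}$, with equality if $z_{i\tau}>0$.

(iii) If $z_{it}>0$, then $\pi_{i,t+1}=\pi_{it}+\varepsilon_i$.

Call a node $(i,\tau)$ *early* if $\tau\le t$, and *late* otherwise. Partition the early nodes into *blocks* according to their value of $\pi$, and do the same for the late nodes. By (ii), a block meets each product in an interval of periods. By (i), all the production of a period enters a single block. Call a period *partial* if its production lies strictly between $0$ and $C$.

Form a multigraph $H$ on the blocks. For each $i$ with $z_{it}>0$, it has an edge joining the block of $(i,t)$ to the block of $(i,t+1)$. By (ii), these edges carry all the stock that passes between different blocks.

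By (iii), a cycle in $H$ would give a vanishing signed sum of distinct $\varepsilon_i$. Hence $H$ is a forest. Likewise, suppose that two partial periods $\tau\ne\tau'$ supplied the same tree of $H$. By (i) and (iii), $p'_\tau-p'_{\tau'}$ would be a signed sum of distinct $\varepsilon_i$, possibly empty. This too is excluded.

Root each tree at the block supplied by its partial period, or arbitrarily if it has none. There is one non-root block per edge, so there are at most $I$ non-root blocks. Each receives production only from full periods. Summing (3.2) over such a block shows that its net outflow of stock belongs to $E$. Collect these outflows in a vector $e\in E^I$, padded with zeros.

If $z_{it}>0$, add the net outflows of all blocks that edge $i$ separates from their root. The result is $\pm z_{it}$. Thus every coordinate of the stock vector is a combination of the entries of $e$ with coefficients in $\{0,1,-1\}$, and the vector belongs to $V$. ■

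The plan in Lemma 5.1 depends on $t$. The lemma does not provide one plan whose stocks lie in $V$ in all periods, so it does not justify the usual recursion over stock vectors. We instead store patterns, and use $V$ only to decide which patterns to keep.

For a pattern $y$ on periods $1,\dots,t$, let $\phi_t(y,v)$ be the least cost of those periods, including setups, subject to ending with stock vector $v$. Put $\phi_t(y,v)=\infty$ if this is infeasible. Computing $\phi_t(y,v)$ is a minimum cost flow problem.

Let $\mathcal F_0$ contain only the empty pattern. For $t=1,\dots,T$:

1. Extend every member of $\mathcal F_{t-1}$ by each of the $2^I$ setup vectors for period $t$.
2. For each $v\in V$, select one extended pattern that minimizes $\phi_t(\cdot,v)$, provided the minimum is finite.
3. Let $\mathcal F_t$ be the set of selected patterns.

Return a member of $\mathcal F_T$ that minimizes $\phi_T(\cdot,0)$, together with its flow. Report infeasibility if no member has a finite value.

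**Theorem 5.1.** For constant capacity, common unit costs and arbitrary setup costs, this algorithm solves MLSP in $T^{O(I^2)}$ arithmetic operations. It is strongly polynomial for every fixed $I$.

**Proof.** Any returned plan is feasible, so suppose that the instance is feasible. We show by induction that $\mathcal F_t$ contains the first $t$ periods of an optimal pattern. This is clear for $t=0$.

Suppose that $\mathcal F_{t-1}$ contains the first $t-1$ periods of an optimal pattern $y^*$. Then step 1 generates the first $t$ periods of $y^*$. By Lemma 5.1, some optimal plan with pattern $y^*$ has a stock vector $v\in V$ at the end of period $t$.

For this $v$, step 2 selects a pattern that reaches $v$ at no greater cost. Follow its plan through period $t$, and the optimal plan thereafter. The result is again optimal, and the first $t$ periods of its pattern belong to $\mathcal F_t$. This completes the induction.

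Since $|\mathcal F_t|\le|V|$, the algorithm solves $O(T2^I|V|^2)$ flow problems. Each has $O(IT)$ arcs and data of polynomial length, and can be solved in strongly polynomial time (Tardos, 1985). The bound follows from (5.1). ■

## 6. Size of A Priori Formulations

Fix the demands and the capacity. An *a priori formulation* is a polyhedron $Q$ in the variables $y$, $u$ and any additional variables. It may depend arbitrarily on the demands and the capacity, but not on the costs. Its *size* is its number of inequalities. It is *exact* if minimizing (3.5) over $Q$ gives the integer optimum for all $s\ge0$ and $h\ge0$.

This definition covers the linear relaxation of MLSP strengthened by any single item or multiple item inequalities. We first show that the entire gap can be removed at polynomial size when $I$ is fixed.

**Proposition 6.1.** Every feasible instance has an exact a priori formulation of size $T^{O(I2^I)}$.

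**Proof.** Let $P$ be the set of all products. For a pattern $y$ and a set $S\subseteq P$, define

$$F_t(S)=\max\Big\{\sum_{i\in S}\sum_{\tau=t+1}^{v_i}d_{i\tau}-C\,\big|\{\tau>t:\ y_{i\tau}=1\text{ and }\tau\le v_i\text{ for some }i\in S\}\big|\Big\},$$

where the maximum is over all choices of $v_i\in\{t,\dots,T\}$ for $i\in S$.

By the max-flow min-cut theorem, $F_t(P)$ is the least amount of the demand after period $t$ that the periods after $t$ must leave unmet. (In a cut it suffices to take an initial interval of each product's remaining demands, because adding earlier demands adds no supplying periods.) Hence $y$ is feasible if and only if $F_0(P)=0$, and every plan with pattern $y$ has $u_t\ge F_t(P)$.

For a feasible pattern, these bounds are attained simultaneously. Admit the periods in the order $T,T-1,\dots,1$, and augment to a maximum flow after each admission. A simple augmenting path never reduces the production of a period. The final flow therefore maximizes the production after $t$ for every $t$, and so has $u_t=F_t(P)$.

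Separating out the products with $v_i\ge t$ gives $F_T\equiv0$ and

$$F_{t-1}(S)=\max_{S'\subseteq S}\Big\{F_t(S')+\sum_{i\in S'}d_{it}-C\max_{i\in S'}y_{it}\Big\}, \tag{6.1}$$

where the empty set $S'$ contributes $0$. Each $F_t(S)$ has at most $(T+1)^{I+1}$ possible values. Thus there are at most $(T+1)^{(I+1)2^I}$ functions $F_t$ for each $t$.

Form a network with nodes $(t,F_t)$, and with one arc (6.1) out of each node with $t\ge1$ for each setup vector of period $t$. Paths from $(T,F_T)$ to nodes with $F_0(P)=0$ correspond to feasible patterns. Along such a path, $y$ and $u_t=F_t(P)$ are linear functions of the arc indicators. The unit flow polytope of this acyclic network is the required formulation. ■

The degree of this polynomial must grow at least quadratically with $I$.

**Theorem 6.1.** There is an absolute constant $c_0$ with the following property. Let $I\ge10$, $T\ge I^{c_0}$ and $g=\lfloor(I-2)/8\rfloor$. For some feasible instance with $I$ products and $T$ periods, every exact a priori formulation has size at least $T^{g^2/2}$. This holds even if exactness is required only for $h=0$.

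**Proof.** Let $\kappa=2g^2$, and let $n$ be a power of two. Apply Theorem 4.1 to the system that has one constraint for every two variables, with all $n^2$ pairs of values allowed. The instance has at most $c\kappa^3n^2$ periods, for an absolute constant $c$.

Take the largest $n$ with $c\kappa^3n^2\le T$. Then $n^2>T/(4c\kappa^3)$. Since $\kappa\le I^2$, a large enough $c_0$ ensures that $n\ge T^{0.45}\ge2$. Add products and final periods without demand to reach exactly $I$ products and $T$ periods. Every plan still has at least $K$ setups, and a plan with exactly $K$ setups does not use the additions.

Let $Y$ be the convex hull of the feasible patterns, and let $Y_0$ be its face $\sum y_{it}=K$. We claim that $\mathrm{COR}(\kappa\log_2n)$ is an affine image of $Y_0$.

Consider a plan with $K$ setups, and its assignment from Remark 4.1. For a constraint whose variables have the values $(\alpha,\beta)$, put $b=n\alpha+\beta$. The link (4.5) includes the tests

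$$Z^+\ge j+1\quad\text{or}\quad Z^-\ge-j,\qquad j=0,\dots,n^2-2.$$

Since $Z^+=-Z^-=b$, exactly one alternative holds in each test. Let $\theta_j$ be the setup variable of the product representing $Z^+$ in the last period of test $j$. By Lemma 4.1(b), $\theta_j=1$ if and only if $b\ge j+1$. Consequently every function $G$ satisfies

$$G(b)=G(0)+\sum_j\big(G(j+1)-G(j)\big)\,\theta_j .$$

Write the assignment as a string of $\kappa\log_2n$ bits. The product of any two bits depends on at most two variables, so by this identity it is an affine function of $y$ on the vertices of $Y_0$. By Remark 4.1, every bit string occurs. This proves the claim.

Now let $Q$ be exact for $h=0$, and let $Y'$ be its projection onto the variables $y$. The polyhedra $Y$ and $Y'$ have the same minimum for every nonnegative objective. Therefore

$$Y+\mathbb R^{IT}_+=Y'+\mathbb R^{IT}_+ .$$

The minimizers of $\sum y_{it}$ on the left form $Y_0$, and those on the right lie in $Y'$. Hence $Q\cap\{\sum y_{it}=K\}$ projects onto $Y_0$. Adding this equation does not increase the size. By Fact 2.2, the size of $Q$ is at least

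$$1.5^{\kappa\log_2n}\ \ge\ n^{0.58\kappa}\ \ge\ T^{\kappa/4}\ =\ T^{g^2/2}.\qquad ■$$

## 7. Conclusions

We have examined how far exact methods can go for lot size problems with constant capacity and few products. With common unit costs, which include the cost structure of the random test problems of Leung, Magnanti and Vachani, the problem is polynomially solvable for every fixed number of products. Under ETH, the best possible degree is $\Theta(I^2)$. Exact a priori formulations face a quadratic lower bound on the degree unconditionally, so no new class of facets or reformulation can avoid it.

These are worst case results. The algorithm is not practical as stated. The hard instances use numbers with order $I\log T$ bits, so they do not conflict with the good computational experience reported for small data. We have also not determined the degree for formulations, which lies between $\Omega(I^2)$ and $O(I2^I)$. The algorithm of Section 5 does not close this gap, because the patterns it keeps depend on the costs.
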